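# The Euler form of the maximum principle under pointwise Lipschitz hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Clarke and de Pinho proved a maximum principle that combines the Euler form of the adjoint equation with the Weierstrass condition, for dynamics that are locally Lipschitz in the state and the control. We determine how far this regularity can be lowered when transversality is expressed by a Boltyanskii tent and the generalized gradient of the cost. For continuous dynamics, a Lipschitz estimate in the control is needed only at the optimal point. In the state, the local Lipschitz constant need not be summable, provided that the pointwise constant along the optimal process is. Two examples mark the limits. The estimate in the control cannot be relaxed to any weaker concave modulus. Neither can local Lipschitz continuity in the state, even if both pointwise estimates are kept.

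**Keywords:** optimal control, Euler adjoint equation, calmness, nonsmooth analysis.

## 1. Introduction

### Two adjoint equations

We study the problem (P) of minimizing $\ell(x(a),x(b))$ over absolutely continuous arcs $x$ in $\mathbb R^n$ and measurable controls $u$ in $\mathbb R^m$ such that

$$x'(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\ \text{ a.e.},\qquad (x(a),x(b))\in S.$$

Throughout, $f$ and the graph of $U$ are $\mathcal L\times\mathcal B$-measurable, $f(t,\cdot,\cdot)$ is continuous, the sets $U(t)$ and $S$ are closed, and $\ell$ is locally Lipschitz. Balls are closed, and $B$ is the unit ball. We write $\partial_L$ and $\partial_C$ for the limiting subdifferential and the generalized gradient, and $N^L$, $N^C$ for the associated normal cones; see Clarke et al. (1998).

**Definition 1** Let $R:[a,b]\to(0,+\infty]$ be measurable. An admissible process $(x_*,u_*)$ is a **local $W^{1,1}$ minimum of radius $R$** if it is optimal among the admissible processes for which $x$ is sufficiently close to $x_*$ in $W^{1,1}$ and $|x'-x_*'|\le R$ a.e.

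Put $e_*=(x_*(a),x_*(b))$. The nonsmooth maximum principle of Clarke (1976) provides an arc $p$ satisfying the adjoint equation

$$-p'(t)\in\partial_C\langle p(t),f(t,\cdot,u_*(t))\rangle(x_*(t)).\tag{A}$$

De Pinho and Vinter (1995) obtained instead the Euler form

$$(-p'(t),0)\in\partial_C\langle p(t),f(t,\cdot,\cdot)\rangle(x_*(t),u_*(t))-\{0\}\times N^C_{U(t)}(u_*(t)).\tag{EA}$$

This can exclude processes that (A) accepts, but it calls for Lipschitz dependence on the control. Our starting point is the following version.

**Theorem 1** *(Clarke and de Pinho, 2009, Theorem 4) Let $(x_*,u_*)$ be a local $W^{1,1}$ minimum of radius $R$, and let $f(t,\cdot,\cdot)$ be locally Lipschitz. Suppose that there are $\epsilon_0,\eta>0$ and a summable $k$, with $R\ge\eta k$, such that for almost every $t$*

$$|f(t,x_2,u)-f(t,x_1,u)|\le k(t)|x_2-x_1|$$

*whenever $x_1,x_2\in B(x_*(t),\epsilon_0)$, $u\in U(t)$ and $|f(t,x_1,u)-x_*'(t)|\le R(t)$. Then some arc $p$ and some $\lambda_0\in\{0,1\}$ satisfy*

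$$\lambda_0+|p(t)|\neq0\quad\text{for all }t,\tag{NT}$$

*the inclusion $(p(a),-p(b))\in\lambda_0\partial_L\ell(e_*)+N^L_S(e_*)$, and, almost everywhere, both* (EA) *and the Weierstrass inequality*

$$\langle p(t),f(t,x_*(t),u)\rangle\le\langle p(t),x_*'(t)\rangle\tag{W}$$

*for all $u\in U(t)$ with $|f(t,x_*(t),u)-x_*'(t)|\le R(t)$.*

Clarke and de Pinho describe the Lipschitz requirement in $u$ as a drawback of the Euler form. It persists in the later versions known to us, among them Clarke and de Pinho (2010), Biswas and de Pinho (2015), and Li and Ye (2016). We ask how much of it is needed.

### Pointwise hypotheses

**Definition 2** The function $f$ is **calm along** $(x_*,u_*)$ if there are $\epsilon_0>0$, a summable function $k>0$ and a finite measurable function $c\ge1$ such that the following hold for almost every $t$.

- **[H1]** $|f(t,x,u_*(t))-x_*'(t)|\le k(t)|x-x_*(t)|$ for $x\in B(x_*(t),\epsilon_0)$.
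- **[H2]** $|f(t,x_*(t),u)-x_*'(t)|\le c(t)|u-u_*(t)|$ for $u\in U(t)\cap B(u_*(t),1/c(t))$.
- **[H3]** For these same $u$, the function $f(t,\cdot,u)$ is Lipschitz with constant $c(t)$ on $B(x_*(t),1/c(t))$.

No integrability is asked of $c$. In [H1] and [H2], one of the two points compared is always the optimal one.

The hypotheses of Theorem 1 imply calmness. Take for $c(t)$ the least suitable integer, which is measurable by the projection theorem, and add $\min\{1,R\}$ to $k$ to make it positive.

Since $f$ may now be non-Lipschitz, we write the Euler equation in terms of

$$\varphi_{t,p}(x,u):=-\langle p,f(t,x,u)\rangle+I_{U(t)}(u),$$

where $I_{U(t)}$ is $0$ on $U(t)$ and $+\infty$ elsewhere. The equation reads

$$p'(t)\in\operatorname{co}\{\xi:(\xi,0)\in\partial_L\varphi_{t,p(t)}(x_*(t),u_*(t))\}.\tag{E}$$

By the sum rule, (E) implies (EA) at every time at which $\langle p(t),f(t,\cdot,\cdot)\rangle$ is locally Lipschitz.

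**Definition 3** (Boltyanskii, 1975) A closed convex cone $\Gamma\subset\mathbb R^{2n}$ is a **tent** of $S$ at $e_*$ if there is a continuous map $\Theta$, from a neighborhood of $0$ in $\Gamma$ into $S$, such that $\Theta(w)=e_*+w+o(|w|)$.

When $S$ is convex or a $C^1$ manifold, its tangent cone is a tent, and the polar $\Gamma^\circ$ is the usual normal cone.

### A new Euler form, and its limits

**Theorem 2** *Let $(x_*,u_*)$ be a local $W^{1,1}$ minimum of radius $R$. Suppose that $f$ is calm along $(x_*,u_*)$, with $R\ge\eta k$ a.e. for some $\eta>0$. Let $\Gamma$ be a tent of $S$ at $e_*$. Then there are an absolutely continuous arc $p$ and $\lambda_0\in\{0,1\}$ satisfying* (NT) *and*

$$(p(a),-p(b))\in\lambda_0\partial_C\ell(e_*)+\Gamma^\circ,\tag{T}$$

*such that, for almost every $t$, equation* (E) *holds, $|p'(t)|\le2k(t)|p(t)|$, and* (W) *holds for all $u\in U(t)$ with $|f(t,x_*(t),u)-x_*'(t)|<R(t)$.*

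*Suppose that the hypotheses hold for each of a sequence of radii $R_i$ tending to $+\infty$ a.e., with parameters that may depend on $i$. Then* (NT), (T) *and* (E) *can be asserted together with* (W) *for all $u\in U(t)$.*

In return for the weaker regularity, Theorem 2 concedes two things to Theorem 1.

- The Weierstrass inequality is asserted on the open ball of radius $R(t)$. This makes no difference when $R=+\infty$.
- Transversality involves $\partial_C\ell$ and a tent. This makes no difference when $\ell$ is $C^1$ or convex and $S$ is convex or a $C^1$ manifold.

We do not know whether $\partial_L\ell$ and $N^L_S$ may be used in general. For other non-Lipschitz maximum principles, the corresponding change of cone is known to be invalid (Sussmann, 2006; Bressan, 2007).

The next theorem shows that [H2] and [H3] cannot be relaxed to any weaker modulus. By a **non-Lipschitz modulus** we mean a continuous, concave, increasing and unbounded function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(s)/s\to\infty$ as $s\downarrow0$. The divergence may be arbitrarily slow.

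**Theorem 3** *Let $\omega$ be a non-Lipschitz modulus. There are two autonomous problems* (P) *in which $\ell$ is linear, $S$ is a subspace, $U$ is compact and convex, and $f$ has a multiple of $\omega$ as modulus of continuity on each bounded set. Each has a global minimizer for which no pair $(p,\lambda_0)$ satisfies* (NT), (E), *and* (T) *with $\Gamma=S$. In the first problem* [H1] *and* [H3] *hold. In the second* [H1] *and* [H2] *hold.*

*The same is true if* (E) *is weakened to $(p'(t),0)\in\partial_C\varphi_{t,p(t)}(x_*(t),u_*(t))$.*

For a lower semicontinuous $\varphi$, the set $\partial_C\varphi$ is understood here as the closed convex hull of $\partial_L\varphi+\partial^\infty\varphi$, where $\partial^\infty$ is the singular subdifferential.

### The method

The Euler inclusion of Clarke (2005) needs no regularity in $u$, but it is stated through normals to the graph of the velocity multifunction. Clarke and de Pinho use Lipschitz continuity in $u$ to convert such normals into subgradients of $\langle p,f\rangle$. Under calmness this conversion fails, and the right side of (E) need not have closed graph in $p$ (see Section 3). So one cannot simply pass to the limit in (E).

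We instead freeze a candidate arc $\pi$ and ask that $p'$ satisfy the Euler equation *of $\pi$*, up to a tolerance proportional to the distance between the two arcs. This is a closed condition on $p$. Helly's theorem allows finitely many such conditions to be imposed at once, with a constant independent of their number. Compactness then gives one arc satisfying all of them, and we test that arc against itself.

Several ingredients are borrowed. Lemma 1 is a variant of the squeeze theorems of Lewis and Lucchetti (2000). Helly-type arguments with dimensional constants are familiar from Lipschitz selection theory (Fefferman and Shvartsman, 2018). The rapid switching of controls is classical (Gamkrelidze, 1978). Fixed point arguments that ask little of the non-optimal vector fields go back to the Łojasiewicz refinement of the maximum principle (Sussmann, 1994), which concerns (A).

Section 2 proves Theorem 2, and Section 3 proves Theorem 3.

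## 2. Proof of Theorem 2

**A.** After translating the data, we may assume that $x_*=0$, $u_*=0$, $f(t,0,0)=0$ and $\ell(0)=0$. Enlarging $c$, we assume $c\ge k$. We work with $q=-p$. Put

$$\delta(t):=\frac{\min\{1,R(t)/2\}}{c(t)},\qquad\Lambda(t):=(2n+2)\,c(t),$$

$$K(t):=\{\pi\in\mathbb R^n:\ \langle\pi,f(t,0,u)\rangle\ge0\text{ whenever }u\in U(t),\ |f(t,0,u)|<R(t)\}.$$

The required Weierstrass condition is that $q(t)\in K(t)$ a.e. By [H2] and [H3],

$$|f(t,x,u)|\le c(t)(|x|+|u|)\qquad\text{for }|x|,|u|\le\delta(t),\ u\in U(t).\tag{1}$$

**B.** We begin with a fact about ordered functions. Let $\sigma_C$ denote the support function of a set $C$.

**Lemma 1** *Let $V_1\le\dots\le V_J$ be Lipschitz near $0\in\mathbb R^n$ and vanish at $0$. For every $y$ there is $\zeta\in\bigcap_j\partial_CV_j(0)$ such that*

$$\langle\zeta,y\rangle\ge\limsup_{r\downarrow0}V_1(ry)/r.$$

*Proof.* Choose $r_l\downarrow0$ realizing the upper limit, and such that each $V_j(r_l\,\cdot)/r_l$ converges locally uniformly to some $\tilde V_j$. Put $C_j=\partial_CV_j(0)$. The definition of the generalized directional derivative gives

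$$\tilde V_j(d)-\tilde V_j(e)\le\sigma_{C_j}(d-e)\qquad\text{for all }d,e.$$

In particular, $\tilde V_J\le\sigma_{C_J}$.

Suppose that $P=C_{j+1}\cap\dots\cap C_J$ is nonempty and that $\tilde V_{j+1}\le\sigma_P$. Since $\tilde V_j\le\tilde V_{j+1}$, we have

$$\tilde V_j(d)\le\inf_e\{\sigma_P(e)+\sigma_{C_j}(d-e)\}.$$

The right side is therefore finite. It is sublinear, and its linear minorants are exactly the elements of $P\cap C_j$. Hence $P\cap C_j$ is nonempty and $\tilde V_j\le\sigma_{P\cap C_j}$. Downward induction gives the lemma. ∎

**C.** In this step and the next, we fix and suppress a time $t$ at which [H1]–[H3] hold. For $\pi\in K$, $\mu>0$ and $x$ near $0$, define

$$W_{\pi,\mu}(x):=\min\{\langle\pi,f(x,u)\rangle+\mu|u|:\ u\in U\cap\delta B\}.$$

This function is Lipschitz with constant $c|\pi|$. The controls in question satisfy $|f(0,u)|<R$, so $\langle\pi,f(0,u)\rangle\ge0$, and hence $\langle\pi,f(x,u)\rangle\ge-c|\pi||x|$. Comparison with $u=0$ now gives

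$$W_{\pi,\mu}(0)=0,\qquad W_{\pi,\mu}(x)\le k|\pi||x|,\qquad \mu|u|\le2c|\pi||x|\ \text{ for every minimizer }u.\tag{2}$$

For $0\le\lambda<k|\pi|/4$, set

$$D(\pi,\lambda):=\lambda B+\bigcap_{\lambda'>\lambda}\overline{\operatorname{co}}\ \bigcup\{\partial_CW_{\pi,\mu}(0):\ \mu\in\mathbb Q,\ 0<\mu<\lambda'\}.$$

For $\lambda\ge k|\pi|/4$, set $D(\pi,\lambda)=\mathbb R^n$. These sets are closed and convex, and they increase with $\lambda$. By compactness,

$$D(\pi,\lambda)=\bigcap_{\lambda'>\lambda}D(\pi,\lambda').\tag{3}$$

When time is restored, $t\mapsto D(t,\pi(t),\lambda(t))$ is measurable for measurable $\pi(t)\in K(t)$ and $\lambda(t)\ge0$. Indeed, $W$ is then measurable in $t$ and Lipschitz in $x$ near $0$, and the support function of $D$ is obtained from it by countably many suprema and infima.

**Lemma 2** *If $\pi\in K$ and $\pi\neq0$, then*

$$D(\pi,0)\subset\operatorname{co}\{\xi:(\xi,0)\in\partial_L\varphi(0,0)\},\qquad\text{where }\varphi=\langle\pi,f\rangle+I_U.$$

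*Proof.* Let $E_\lambda$ be the set of $\xi\in c|\pi|B$ such that $(\xi,\xi')\in\partial_L\varphi(0,0)$ for some $\xi'\in\lambda B$. These compact sets decrease to $E_0$ as $\lambda\downarrow0$. Hence $\bigcap_{\lambda>0}\operatorname{co}E_\lambda=\operatorname{co}E_0$, and it suffices to show that $\partial_LW_{\pi,\mu}(0)\subset E_\mu$.

Let $\xi$ be a proximal subgradient of $W_{\pi,\mu}$ at a point $x$ near $0$, and let $u$ be a corresponding minimizer. By (2), $|u|<\delta$. So for some $M$ the function

$$(\tilde x,\tilde u)\mapsto\varphi(\tilde x,\tilde u)+\mu|\tilde u|-\langle\xi,\tilde x\rangle+M|\tilde x-x|^2$$

has a local minimum at $(x,u)$. The sum rule gives $(\xi,\xi')\in\partial_L\varphi(x,u)$ with $|\xi'|\le\mu$.

As $x\to0$, we have $u\to0$ by (2). Since $\varphi$ is continuous on its domain, we may pass to the limit in this inclusion. ∎

**D.** The next lemma makes the Euler equations of different covectors compatible. It is essential that $\Lambda$ does not depend on how many there are.

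**Lemma 3** *Let $\pi_1,\dots,\pi_J\in K\cap\bar QB$, where $\bar Q>0$. Let $\epsilon>0$ and $N=2\bar Q/\epsilon$. For any $q,y\in\mathbb R^n$ there is $\zeta$ such that*

$$|\zeta|\le2k|q|,\qquad\zeta\in D\big(\pi_j,\Lambda(|q-\pi_j|+\epsilon)\big)\quad(1\le j\le J),\tag{4}$$

$$\langle\zeta,y\rangle\ge\limsup_{r\downarrow0}\ \min\{\langle q,f(ry,u)\rangle/r:\ u\in U,\ |u|\le Nr|y|\}.\tag{5}$$

*Proof.* Let $H$ be the compact convex set of those $\zeta\in2k|q|B$ that satisfy (5). It is nonempty, because the choice $u=0$ bounds the right side of (5) by $k|q||y|$.

Write $d_j=|q-\pi_j|$ and $\lambda_j=\Lambda(d_j+\epsilon)$. We must show that the sets $H\cap D(\pi_j,\lambda_j)$ have a common point. By Helly's theorem we may assume that $J\le n+1$. We discard the indices with $\lambda_j\ge k|\pi_j|/4$, for which $D=\mathbb R^n$. If any remain, we relabel them so that $d_1\le\dots\le d_J$.

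Choose rational numbers

$$\mu_j\in[\,2jc\,d_j+jc\epsilon,\ \ 2jc\,d_j+(j+1)c\epsilon\,].$$

Then $\mu_j\le\lambda_j$, $\mu_1\ge c(d_1+\epsilon)$, and

$$\mu_{j+1}-\mu_j\ge2c\,d_{j+1}\ge c|\pi_{j+1}-\pi_j|.$$

Put $V_j(x)=W_{\pi_j,\mu_j}(x)+\mu_j|x|$. The last inequality and (1) show that $V_1\le\dots\le V_J$.

Since $kd_J\le\lambda_J<k|\pi_J|/4$, we have $|\pi_J|\le\frac43|q|$. By (2),

$$V_J(x)\le\tfrac54k|\pi_J||x|\le2k|q||x|=:V_{J+1}(x).$$

Apply Lemma 1 to $V_1,\dots,V_{J+1}$. The resulting $\zeta$ satisfies (4), because

$$\partial_CV_j(0)\subset\partial_CW_{\pi_j,\mu_j}(0)+\mu_jB\subset D(\pi_j,\lambda_j).$$

Finally, let $u$ be a minimizer in $W_{\pi_1,\mu_1}(ry)$. From (2) and $\mu_1\ge c\epsilon$ we get $|u|\le Nr|y|$. From (1) and $\mu_1\ge cd_1$ we get $\langle q,f(ry,u)\rangle\le V_1(ry)$. This gives (5). ∎

**E.** We now reduce the theorem to the existence of approximate multipliers. Put

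$$Q(t)=2\exp\Big(2\int_t^bk\Big)-1,\qquad\bar Q=Q(a).$$

Let $\mathcal Q$ consist of the arcs with $|q|\le Q$ and $|q'|\le2k(Q+1)$. This set is convex and compact in the uniform norm. Let $\Pi$ be the set of $\pi\in\mathcal Q$ such that $\pi(t)\in K(t)$ a.e.

Let $\mathcal V$ be the set of measurable selections $v$ of $U$ for which there is $\rho>0$ such that, for almost every $t$,

$$v(t)=0\qquad\text{or}\qquad\max_{|x|\le\rho}|f(t,x,v(t))|\le\min\{R(t),1/\rho\}.\tag{6}$$

A *test* consists of a number $\epsilon\in(0,1)$ and finite sets $\Pi_0\subset\Pi$ and $\mathcal V_0\subset\mathcal V$, with $0\in\mathcal V_0$. Write $T_\epsilon=\{t:\delta(t)\ge\epsilon\}$. A point $(\lambda_0,\gamma,q)$ of the compact set $[0,1]\times\partial_C\ell(0)\times\mathcal Q$ *passes* the test if it satisfies the following four conditions.

**(a)** $\max\{\lambda_0,|q(b)|\}=1$, and $|q'|\le2k(|q|+\epsilon)$ a.e.

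**(b)** For all $w=(w_a,w_b)\in\Gamma\cap B$,
$$\Phi(w):=\lambda_0\langle\gamma,w\rangle+\langle q(a),w_a\rangle-\langle q(b),w_b\rangle\ge-\epsilon.$$

**(c)** For all $v\in\mathcal V_0$,
$$\Psi(v):=\int_a^b\langle q(t),f(t,0,v(t))\rangle\,dt\ge-\epsilon.$$

**(d)** For all $\pi\in\Pi_0$ and almost every $t\in T_\epsilon$,
$$-q'(t)\in D\big(t,\pi(t),\Lambda(t)(|q(t)-\pi(t)|+2\epsilon)\big).$$

The points that pass a given test form a closed set. To see this, note that uniform convergence in $\mathcal Q$ implies weak $L^1$ convergence of the derivatives. Mazur's lemma then preserves (a), and together with (3) it preserves (d).

We prove in F and G that every test is passed by some point. Grant this for now. Finitely many tests are implied by a single one, obtained by taking the least $\epsilon$ and the unions of the finite sets. By compactness, some $(\lambda_0,\gamma,q)$ therefore passes all tests.

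By (b), the arc $p=-q$ satisfies (T). By (a), $|q'|\le2k|q|$ a.e. If $\lambda_0=0$, then $|q(b)|=1$, and Gronwall's lemma shows that $q$ never vanishes. So (NT) holds.

Next, $q(t)\in K(t)$ a.e. Otherwise, measurable selection would give a control $v$ such that

$$|f(t,0,v(t))|<R(t)\quad\text{and}\quad\langle q(t),f(t,0,v(t))\rangle<0$$

on a set of positive measure. By continuity in $x$, for small $\rho$ the second alternative in (6) holds on a subset of positive measure. Setting $v=0$ off that subset gives an element of $\mathcal V$ with $\Psi(v)<0$, contrary to (c).

Thus $q$ itself belongs to $\Pi$, and we may take $\pi=q$ in (d). Letting $\epsilon\downarrow0$ along a sequence and using (3), we obtain

$$p'(t)=-q'(t)\in D(t,q(t),0)\quad\text{a.e.}$$

Where $q(t)\neq0$, Lemma 2 gives (E). Almost everywhere on the set where $q(t)=0$ we have $p'(t)=0$, and (E) is immediate. If $\lambda_0>0$, we divide $(p,\lambda_0)$ by $\lambda_0$. This yields the first assertion of the theorem.

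**F.** Fix a test. We shall obtain a point that passes it as a fixed point. Choose one $\rho$ that serves in (6) for every $v\in\mathcal V_0$, and put

$$N=\frac{2\bar Q}\epsilon,\qquad L=\frac{1+2N}\epsilon,\qquad Y(t)=\Big(2+\frac{b-a}\rho\Big)\exp\int_a^t(k+L),\qquad\bar Y=Y(b).$$

On $T_\epsilon$ we have $c\le1/\epsilon$ and $R\ge2\epsilon$.

Three more parameters will be chosen, in this order: a small $\kappa\in(0,\epsilon)$, a small $r\in(0,1)$, and a large integer $\nu$. Constants denoted by $C$ depend on none of them.

*Finitely many choices.* Take a finite set of points $(y_i,q_i)$ in $Z=\bar YB\times\bar QB$, and a continuous partition of unity $(\theta_i)$ on $Z$, such that

$$\theta_i(y,q)>0\ \Longrightarrow\ |y-y_i|\le\kappa,\ \ |q-q_i|\le\kappa.$$

For each $i$ we select measurable functions $\zeta_i$ and $u_i^r$ as follows.

- For $t\in T_\epsilon$, let $\zeta_i(t)$ maximize $\langle\zeta,y_i\rangle$ subject to (4), written for $q_i$ and the covectors $\pi(t)$, $\pi\in\Pi_0$. Let $u_i^r(t)$ minimize $\langle q_i,f(t,ry_i,u)\rangle$ over $U(t)\cap Nr|y_i|B$.
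- For $t\notin T_\epsilon$, let $\zeta_i(t)$ maximize $\langle\zeta,y_i\rangle$ over $2k(t)|q_i|B$, and let $u_i^r(t)=0$.

We require that $r(1+N)\bar Y\le\min\{\epsilon,\epsilon_0,\rho\}$. Define

$$e_r(t):=\sum_i\big[\langle q_i,f(t,ry_i,u_i^r(t))\rangle/r-\langle\zeta_i(t),y_i\rangle\big]^+.$$

This function vanishes off $T_\epsilon$, by [H1]. On $T_\epsilon$ it is bounded independently of $r$, by (1), and it tends to $0$ a.e. as $r\downarrow0$, by Lemma 3. Hence $\int e_r\to0$.

If $(y,q)\in Z$ and $\theta_i(y,q)>0$, then

$$\langle q,f(t,ry,u_i^r(t))\rangle/r-\langle\zeta_i(t),y\rangle\le e_r(t)+C\kappa(1+k(t)).\tag{7}$$

On $T_\epsilon$ this follows from (1) and [H3], on replacing $(y,q)$ by $(y_i,q_i)$. Off $T_\epsilon$, the left side is at most $k|q||y|-2k|q_i||y_i|+2k\bar Q\kappa$, which is at most $C\kappa k$.

For $w\in\Gamma\cap B$, put $w^r=\Theta(rw)/r$ and $\ell_r(w)=\ell(\Theta(rw))/r$. For small $r$ we have, uniformly in $w$,

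$$|w^r-w|\le\kappa,\qquad\ell_r(w)\le\max_{\gamma\in\partial_C\ell(0)}\langle\gamma,w\rangle+\kappa.\tag{8}$$

*The switching control.* Let $\mathcal Y$ be the compact convex set of arcs with

$$|y|\le Y,\qquad|y'|\le(k+L)Y+1/(r\rho).$$

Let $\Delta$ be the simplex of probability vectors $\alpha=(\alpha_v)_{v\in\mathcal V_0}$.

Given $(y,q,\alpha)\in\mathcal Y\times\mathcal Q\times\Delta$, we define a control $u$. Divide $[a,b]$ into $\nu$ equal intervals. Divide the one with left endpoint $t_l$, in a fixed order, into subintervals of relative lengths $(1-r)\theta_i(y(t_l),q(t_l))$ and $r\alpha_v$. On these subintervals use $u_i^r$ and $v$, respectively.

Wherever $u_i^r$ is used, $|y_i|\le Y(t_l)+\kappa\le2Y(t)$. So (1), [H1] and (6) give

$$|f(t,ry(t),u(t))|\le\begin{cases}rk(t)Y(t)&\text{if }u(t)=0,\\ rLY(t)&\text{if }u_i^r\text{ is used and }t\in T_\epsilon,\\ \min\{R(t),1/\rho\}&\text{otherwise.}\end{cases}\tag{9}$$

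The last case occurs on a set of measure at most $r(b-a)$.

*The map.* To a point $(y,q,\lambda_0,\beta,\gamma,w,\alpha)$ of the compact convex set

$$\mathcal Y\times\mathcal Q\times[0,1]\times B\times\partial_C\ell(0)\times(\Gamma\cap B)\times\Delta$$

we assign all the points, marked by tildes, for which

$$\tilde y(t)=w_a^r+\frac1r\int_a^tf(s,ry(s),u(s))\,ds,\qquad\tilde q(t)=\beta+\int_t^b\sum_i\theta_i(y(s),q(s))\,\zeta_i(s)\,ds,$$

and for which, within their respective sets,

- $(\tilde\lambda_0,\tilde\beta)$ maximizes $\tilde\lambda_0(\ell_r(w)+\kappa)+\langle\tilde\beta,y(b)-w_b^r\rangle$;
- $\tilde\gamma$ maximizes $\langle\tilde\gamma,w\rangle$;
- $\tilde w$ minimizes $\Phi(\tilde w)$;
- $\tilde\alpha$ minimizes $\sum_v\tilde\alpha_v\Psi(v)$.

By (9) and the definition of $Y$, we have $\tilde y\in\mathcal Y$. Since $|\tilde q'|\le2k(|q|+\kappa)$, we have $\tilde q\in\mathcal Q$.

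The switching times depend continuously on $(y,q,\alpha)$. By dominated convergence, $\tilde y$ and $\tilde q$ are therefore continuous functions of the given point. The remaining components optimize linear functions whose coefficients vary continuously. So the map has closed graph and nonempty convex values. Such a self-map of a compact convex subset of a Banach space has a fixed point (Glicksberg, 1952).

**G.** We show that at a fixed point, $(\lambda_0,\gamma,q)$ passes the test.

We have $q(b)=\beta$ and $-q'=\sum_i\theta_i(y,q)\zeta_i$. Since $\kappa<\epsilon$, and the sets $D$ are convex and increasing, this gives (d) and the inequality in (a).

The arc $x=ry$ is a trajectory for the control $u$. By (9), both $\|x\|_\infty$ and $\|x'\|_1$ are at most $r\bar Y$. Moreover, $|x'|\le R$ a.e. once $r\bar Y\le\eta$ and $rL\bar Y\le2\epsilon$. There are now two cases.

- If $y(b)\ne w_b^r$, then $|\beta|=1$.
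- If $y(b)=w_b^r$, then $(x(a),x(b))=\Theta(rw)\in S$. For small $r$, optimality gives $\ell_r(w)\ge0$, and so $\lambda_0=1$.

This proves (a).

The maximum that defines $(\lambda_0,\beta)$ is nonnegative. Together with (8), the choice of $\gamma$ and the equality $y(a)=w_a^r$, this yields

$$0\le\Phi(w)+\langle q(b),y(b)\rangle-\langle q(a),y(a)\rangle+C\kappa.\tag{10}$$

The difference of inner products in (10) equals

$$\int_a^b\Big[\langle q,f(t,ry,u)\rangle/r-\sum_i\theta_i(y,q)\langle\zeta_i,y\rangle\Big]dt.\tag{11}$$

For fixed $r$ and large $\nu$, the integral of the first term differs by at most $\kappa$ from

$$\int_a^b\Big[(1-r)\sum_i\theta_i(y,q)\langle q,f(t,ry,u_i^r)\rangle/r+\sum_v\alpha_v\langle q,f(t,ry,v)\rangle\Big]dt,\tag{12}$$

uniformly over $\mathcal Y\times\mathcal Q\times\Delta$. To see this, consider any one $\hat u$ of the finitely many controls involved. Subtract its weight, $(1-r)\theta_i(y(t),q(t))$ or $r\alpha_v$, from the characteristic function of the set where it is used. The result is bounded by $1$. Its primitive tends uniformly to $0$ as $\nu\to\infty$, because the weights are equicontinuous. Its integral against a function therefore tends to $0$ uniformly on compact subsets of $L^1$. The functions $\langle q,f(\cdot,ry,\hat u)\rangle$, for $(y,q)\in\mathcal Y\times\mathcal Q$, form such a subset.

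In (12), dropping the factor $1-r$ causes an error of at most $Cr$. By (6), [H1] and dominated convergence, the integral of the second sum differs from $\sum_v\alpha_v\Psi(v)$ by a quantity that tends to $0$ with $r$, uniformly in $(y,q,\alpha)$. Using (7), we conclude that for $r$ small, and then $\nu$ large, the quantity (11) is at most $\sum_v\alpha_v\Psi(v)+C\kappa$. Thus (10) becomes

$$\Phi(w)+\sum_v\alpha_v\Psi(v)\ge-C\kappa.$$

At the fixed point, the two terms on the left are $\min_{\Gamma\cap B}\Phi$ and $\min_{\mathcal V_0}\Psi$. Both are nonpositive, so each is at least $-C\kappa$. Choosing $\kappa$ at the outset so that $C\kappa\le\epsilon$, we obtain (b) and (c). The test is passed.

**H.** It remains to treat a sequence of radii. Put $\tilde R_i=\inf_{j\ge i}R_j$. Almost everywhere, these functions are positive and increase to $+\infty$.

Repeat the proof with the data $k,c,\epsilon_0$ belonging to $R_1$, and with $\tilde R_1$ in the definitions of $\delta$ and $K$. Let $\mathcal V$ consist of the controls that satisfy (6) with $\tilde R_i$ in place of $R$, for some $i$.

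For a given test, a single $i$ serves for all of $\mathcal V_0$. The trajectory in step G then satisfies $|x'|\le R_i$ for small $r$. Where $u(t)=0$, this follows from [H1] and $R_i\ge\eta_ik_i$, with the data belonging to $R_i$. Elsewhere it follows from (9) and $R_i\ge\tilde R_i\ge\tilde R_1$. Optimality of radius $R_i$ therefore applies, and every test is passed.

Step E now gives (W) within each radius $\tilde R_i$, and hence on all of $U(t)$. This completes the proof. ∎

## 3. Two examples

The two problems below prove Theorem 3. In both, $[a,b]=[0,1]$, the cost is the final value of a state variable $y$, and the right endpoint is free. Conditions (T) and (NT) at $t=1$ therefore force $\lambda_0=1$.

The first example concerns the control. It builds on the integrand $|x-u|$, which Clarke and de Pinho (2009) use to distinguish (A) from (EA). Put

$$\psi(z)=12\,\omega^{-1}(6|z|).$$

This function is convex and $\psi'(0)=0$, so its Lipschitz constant on $[-s,s]$ tends to $0$ with $s$.

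Given a continuous function $h$ with $h(0)=0$, let $(P_h)$ be the problem of minimizing $y(1)$ subject to

$$x'=0,\qquad z'=h(u),\qquad y'=|x-u|+\tfrac12x+\psi(z),\qquad u\in[-1,1],$$

with $z(0)=y(0)=0$ and $x(0)$ free. Along the zero process, [H1] and [H3] hold with constant $k$ and $c$.

*Whatever $h$ may be, the zero process has no Euler multiplier.* Write $p=(p_x,p_z,p_y)$. Transversality gives $p(1)=(0,0,-1)$ and $p_x(0)=0$.

Every limiting or singular subgradient of $\varphi_{t,p}$ at the origin has zero $z$ and $y$ components. Either form of the Euler equation therefore gives $p_z\equiv0$ and $p_y\equiv-1$. Near the origin, $\varphi_{t,p(t)}$ is then the convex function $|x-u|+\frac12x+\psi(z)$. The $(x,u)$ components of its subgradients at the origin are

$$(\tfrac12+s,\,-s),\qquad|s|\le1.$$

The Euler equation forces $s=0$, so $p_x'=\frac12$. This contradicts $p_x(0)=p_x(1)=0$.

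*For $h(u)=\omega(|u|)$, the zero process is a global minimizer.* The cost of any process is

$$\int_0^1|x-u(t)|\,dt+\frac x2+\int_0^1\psi(z(t))\,dt.$$

It is nonnegative if $x\ge0$, or if the first integral is at least $|x|/2$.

In the remaining case, the set where $|u|<|x|/4$ has measure less than $2/3$, since $|x-u|>\frac34|x|$ there. So $|u|\ge|x|/4$ on a subset of $[0,\frac56]$ of measure at least $\frac16$. For $t\ge\frac56$ it follows that

$$z(t)\ge\tfrac16\,\omega(|x|/4),\qquad\text{and hence}\qquad\psi(z(t))\ge3|x|.$$

The last integral is thus at least $|x|/2$, and the cost is again nonnegative. This provides the first problem of Theorem 3. For $\omega(s)=\sqrt s$, the function $\psi$ is simply quadratic.

The same family shows what Theorem 2 adds. Take $h(u)=u^2\sin(u^{-2})$, with $h(0)=0$. Then [H2] holds, and Theorem 2 shows that the zero process is not a local minimum. Theorem 1 does not apply, and (A) and (W) accept the process, with $p\equiv(0,0,-1)$.

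The Euler inclusion of Clarke (2005) accepts it as well. That inclusion reads $p'\in\operatorname{co}\{\xi:(\xi,p)\in N_G^L\}$, where $G$ is the graph of the velocity multifunction. Choose $u_i\to0$ with $|h'(u_i)|\to\infty$, and choose $x_i$ just to the right or just to the left of $u_i$. At the corresponding points, with $z=y=0$, the set $G$ has the Fréchet normals

$$\xi=(\tfrac12\pm1,0,0),\qquad p=(0,\mp1/h'(u_i),-1).$$

In the limit $p=(0,0,-1)$, and the convex hull of the two values of $\xi$ contains $0$.

For this $h$, the derivative $h'$ takes every real value in every neighborhood of $0$. With $p_y=-1$ and $p_z\neq0$, the right side of (E) therefore contains both $(-\frac12,0,0)$ and $(\frac32,0,0)$. At $p_z=0$ it reduces to $\{(\frac12,0,0)\}$. This is the failure of closedness mentioned in the introduction.

### A second example

One might expect that a pointwise estimate would suffice in the state, as it does in the control. It does not. Let $U=\{0\}$ and

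$$g(x_1,x_2)=\big(x_1-\omega(|x_2|)\big)^+.$$

We minimize $y(1)$ subject to

$$x_1'=x_2'=0,\qquad y'=g(x_1,x_2)-x_1,\qquad x_2(0)=y(0)=0,$$

with $x_1(0)$ free. Every admissible process has cost $x_1^+-x_1\ge0$, so the zero process is a global minimizer. Since $|g-x_1|\le|x_1|$, hypothesis [H1] holds with $k=1$. Hypothesis [H2] is trivial.

Let $\xi$ be a proximal subgradient of $g$ at a point $x$. Since $g$ is nondecreasing in $x_1$, we have $\xi_1\ge0$. Let $\sigma$ be the sign of $x_2$, with $\sigma=1$ if $x_2=0$. The function $g$ is constant along the curve

$$s\mapsto\big(x_1+\omega(|x_2|+s)-\omega(|x_2|),\ x_2+\sigma s\big),\qquad s\ge0.$$

The initial direction of this curve is $(1,\sigma/\omega_+'(|x_2|))$, where $\omega'_+$ is the right derivative and $\omega_+'(0)=+\infty$. Consequently

$$0\le\xi_1\le|\xi_2|/\omega_+'(|x_2|).$$

Since $\omega_+'(s)\to\infty$ as $s\downarrow0$, every limiting or singular subgradient of $g$ at the origin has first component $0$.

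As before, $p_y\equiv-1$. Either form of the Euler equation then gives $p_1'=-1$, whereas (T) requires $p_1(0)=p_1(1)=0$. So no multiplier exists, and Theorem 3 is proved. ∎

Finally, the summability of $k$ in [H1] cannot simply be dropped, for an elementary reason. The only absolutely continuous solution of $x'=-x/t$ on $[0,1]$ is $x=0$, which therefore minimizes $x(0)$ with both endpoints free. The adjoint equation gives $p(t)=Ct$, and transversality then forces $\lambda_0=C=0$.
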